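# Imperfect Resets and a Fibonacci Law for Reverse Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao introduced a family of sources with two hidden states and four symbols in which a reset leaves a trace $\eta$ of the past. With $L$ memory states, the optimal forward excess log loss has order $L^{-5}$ while $\log L\le\eta^{-1/3}$. The reverse exponent at $L=\lfloor\eta^{-A}\rfloor$ was known for $A\le2$. We determine it for every fixed $A$ as $\eta\downarrow0$. It is piecewise linear, with infinitely many corners placed by the Fibonacci numbers. For $A>1/2$ the loss has smaller order than the corresponding power of $\eta$, so that power has no positive leading constant. At $L=\lfloor\exp(\eta^{-\alpha})\rfloor$, $0<\alpha\le1/3$, the forward loss exceeds the reverse loss by a factor of at least $\exp\{(2\alpha-3\alpha^2-o(1))\log^2(1/\eta)/\log\varphi\}$, where $\varphi$ is the golden ratio. This is sharp outside a set of $\eta$ whose measure near zero is smaller than every power. Thus the ratio of the two losses has no bound polynomial in the reciprocal determinants of the symbol matrices, even when their exponents agree.

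**Index terms:** Predictive compression, hidden Markov models, time reversal, sums of Cantor sets.

## 1 Introduction

How much can the direction of time matter to a predictor when no symbol erases the past? Let $d_L^{\rightarrow}$ be the least mean relative entropy between the law of the future given the whole past and its law given a summary with $L$ values. Let $d_L^{\leftarrow}$ be the same quantity for the reversed sequence. Logarithms without a subscript are natural, and $x_+=\max(x,0)$.

We study the family of Gao [1, Proposition 5.2]. Its hidden states are $g=\pm1$. It has two continuation symbols $A_\varepsilon$ and two reset symbols $B_\sigma$, with $\varepsilon,\sigma=\pm1$. The probabilities of emitting them while moving from $g$ to $g'$ are

$$T^{A_\varepsilon}_{gg'}=\frac{1+g'(\varepsilon+g)/4}{8},\qquad T^{B_\sigma}_{gg'}=\frac{1+\sigma g/2+\eta gg'}{8},\qquad 0<\eta\le\frac1{32}.\tag{1}$$

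At $\eta=0$ the losses have orders $L^{-5}$ forward and $L^{-9}$ backward. For $\eta>0$ every symbol matrix is invertible. For almost every $\eta$, and every rational $\eta$, the two exponents as $L\to\infty$ are then equal. The forward loss stays simple over a long range [1, Theorem 5.3]:

$$d_L^{\rightarrow}(\eta)\asymp L^{-5}\qquad\text{uniformly for }2\le L\le\exp(\eta^{-1/3}).\tag{2}$$

In reverse, Gao found the exponent at $L=\lfloor\eta^{-A}\rfloor$ for $A\le2$. The range $A>2$ and the leading constant were left open [1, Section 5.3].

One might expect the reverse curve to become parallel to the forward curve after a few more corners. Our first result shows that this never happens at a polynomial budget. Let $f_0,f_1,f_2,\ldots=1,2,3,5,8,\ldots$ be the Fibonacci numbers, and put

$$\Phi(z)=\sum_{i\ge0}f_i\,(z-i)_+ .$$

This function is an increasing bijection of $[0,\infty)$.

**Theorem 1.1.** *For the source (1), fix $A>0$ and take $L=\lfloor\eta^{-A}\rfloor$. Then*

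$$\lim_{\eta\downarrow0}\frac{\log d_L^{\leftarrow}(\eta)}{\log\eta}=\Psi(A):=5A+2\,\Phi^{-1}(2A).$$

*If $A>1/2$, then moreover $d_L^{\leftarrow}(\eta)=o(\eta^{\Psi(A)})$.*

The first five pieces are as follows. The first two are those of [1].

| $A$ | $(0,\frac12]$ | $[\frac12,2]$ | $[2,5]$ | $[5,\frac{21}2]$ | $[\frac{21}2,20]$ |
|---|---|---|---|---|---|
| $\Psi(A)$ | $9A$ | $\frac{19A+4}3$ | $\frac{17A+8}3$ | $\frac{59A+46}{11}$ | $\frac{99A+110}{19}$ |

Each continuation writes one binary digit into a base-four expansion of the posterior. In reverse, the digits of different runs fall on overlapping ranges of positions. A position holds two bits, so two runs can share it. The most costly histories fill this capacity. Each of their runs is about as long as the two preceding runs together.

Write $\varphi=(1+\sqrt5)/2$. By (2), the ratio $d_L^{\rightarrow}/d_L^{\leftarrow}$ is $\eta^{-2\Phi^{-1}(2A)+o(1)}$, and $\Phi^{-1}(2A)=\log_\varphi A+O(1)$ for large $A$. How large does the ratio become? The next theorem follows it to the end of the range (2).

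**Theorem 1.2.** *There is a set $\mathcal E\subset(0,1/32]$ such that $\mathcal E\cap(0,\delta)$ has Lebesgue measure $O_K(\delta^K)$ for every $K$, with the following property. For the source (1), fix $0<\alpha\le1/3$, take $L=\lfloor\exp(\eta^{-\alpha})\rfloor$, and put $\lambda=\log(1/\eta)$. As $\eta\downarrow0$ outside $\mathcal E$,*

$$\log\frac{d_L^{\rightarrow}(\eta)}{d_L^{\leftarrow}(\eta)}=\frac{2\alpha-3\alpha^2}{\log\varphi}\,\lambda^2+O_\alpha(\lambda\log\lambda).$$

*With $\ge$ in place of equality, the statement holds for all small $\eta$.*

Here about $\alpha\lambda/\log\varphi$ runs matter, and each reset reduces the reverse loss by $\eta^2$. This gives the term $2\alpha$. The run lengths themselves must also be remembered, which gives the term $-3\alpha^2$.

All entries in (1) exceed $1/18$, and the determinants are $1/64$ and $\eta/16$. At $\alpha=1/3$ the ratio is at least $\exp\{(1-o(1))\lambda^2/(3\log\varphi)\}$, including for rational $\eta$. The equality of exponents in [1, Proposition 5.2] therefore cannot be improved to a comparison of losses with a constant polynomial in $1/\eta$.

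**Relation to earlier work.** Unequal memory costs in the two time directions were studied in [2, 3]. Marzen and Crutchfield [4] related approximate prediction to the dimension of the set of posteriors. The closest work is [1]. From it we take the source, the comparison with squared error, the estimate (2), and a block argument for two runs that we extend to a chain of runs. The new steps are the capacity bound for any number of runs, its optimization, and the count of collisions between different run lengths. Dimension theorems for overlapping systems [5, 6, 7, 8, 9] describe one fixed system as the scale tends to zero. They do not give these joint limits, and we use only [6] directly. Lemma 4.2 is a variant of the invisibility theorem of Simon and Solomyak [10]. The collision estimate uses the transversality method, as in [11, 12].

Section 2 describes the reverse posterior. Section 3 bounds the number of distinguishable forecasts, and Section 4 finds the most costly run lengths. Appendix A completes the proofs of both theorems.

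## 2 Prediction loss and the reverse posterior

### 2.1 From log loss to squared error

From now on the source is read backward, and "past" and "recent" refer to this reading order. Let $x$ be the posterior mean of the hidden sign. It lies in $[-2/3,2/3]$. Reversal transposes the matrices (1). Thus $A_\varepsilon$ has probability $(1+\varepsilon x/4)/4$ and sends $x$ to $x/(4+\varepsilon x)$. The symbol $B_\sigma$ has probability $1/4$ and sends $x$ to $\sigma/2+\eta x$. In particular the types of the symbols, reset or continuation, are independent fair choices.

Let $D_L$ be the least mean squared distance from the stationary posterior to a set of $L$ centres. By [1, Appendix A.7.1],

$$d_L^{\leftarrow}(\eta)\asymp D_L\qquad\text{uniformly in }\eta\text{ and }L.\tag{3}$$

The upper comparison holds for any forecast started from a mean in $[-2/3,2/3]$: its loss is at most a constant times its squared error.

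A standard rounding argument shows that our upper bounds also hold for a memory that never rereads the past. See [13] for related recursive observers.

**Proposition 2.1.** *For each $L$ there is a deterministic memory with $L$ states, updated after each reverse symbol, with the following property. From any initial state, the upper limit of its loss as time tends to infinity is at most $Cd_L^{\leftarrow}(\eta)$, where $C$ is absolute.*

*Proof.* Take optimal centres $\mathcal Q\subset[-2/3,2/3]$. Apply the update of the new symbol to the stored centre and round to the nearest centre. Every update has Lipschitz constant at most $9/25$. Hence the stored value satisfies

$$|\hat x_t-x_t|\le\operatorname{dist}(x_t,\mathcal Q)+\tfrac{18}{25}|\hat x_{t-1}-x_{t-1}|.$$

Taking $L^2$ norms gives $\limsup_t\mathbb E|\hat x_t-x_t|^2\le(25/7)^2D_L$. □

Both lower bounds use the following count. Suppose there are $n\ge2L$ words of one length such that, from every initial posterior, each word has probability at least $q$ and the final posteriors are at least $\rho$ apart. At least half of these posteriors are at distance $\rho/2$ or more from all centres. Averaging over the initial posterior gives

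$$D_L\ge nq\rho^2/8.\tag{4}$$

### 2.2 Runs and the positions of their digits

A *run* of length $k\ge0$ is a reset followed by $k$ continuations. Their signs $\varepsilon_1,\ldots,\varepsilon_k$ are its *digits*, and its digit sum is $b=\sum_i\varepsilon_i4^{-i}$. Let $\mathcal C_k$ be the set of these sums and $\mathcal C$ the Cantor set of infinite sums. They lie in $[-1/3,1/3]$. Two sums that first differ at digit $p$ are $\asymp4^{-p}$ apart.

Consider $m$ consecutive runs, numbered so that run $m$ is the most recent. Let run $j$ have reset sign $\sigma_j$, length $k_j$ and digit sum $b_j$. Starting from $x_0$, the posteriors after the runs satisfy

$$u_j=\frac{\sigma_j}2+\eta x_{j-1},\qquad x_j=\frac{4^{-k_j}}{1/u_j+b_j}.\tag{5}$$

This follows by iterating the update of $1/x$. The symbol probabilities telescope, so run $j$ has conditional probability $4^{-k_j-1}(1+u_jb_j)\ge4^{-k_j}/5$. For all real $|x_0|\le2/3$ and $|b_j|\le1/3$ we have $23/48\le|u_j|\le25/48$, and hence

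$$\tfrac25\le4^{k_j}|x_j|\le\tfrac23,\qquad\tfrac12\le(1+u_jb_j)^{-2}\le2.\tag{6}$$

Put

$$H=\log_4(1/\eta),\qquad S_j=k_1+\cdots+k_j,\qquad S=S_m,\qquad a_j=k_j+\cdots+k_m+(m-j)H.$$

The chain rule gives

$$\frac{\partial x_j}{\partial x_{j-1}}=\frac{\eta\,4^{-k_j}}{(1+u_jb_j)^2},\qquad\frac{\partial x_m}{\partial b_j}=-4^{-a_j}u_j^2\prod_{i=j}^m(1+u_ib_i)^{-2}.\tag{7}$$

We therefore say that the digits of run $j$ occupy the *positions* $(a_j,a_j+k_j]$.

## 3 How many forecasts can be distinguished

At precision $4^{-v}$, a memory can store the digits up to some position $p$ and then store the remaining numerical correction. The best choice of $p$ uses

$$E(k,v)=\min_{p\le v}\Big\{2(v-p)+\sum_{j=1}^m\min\big(k_j,(p-a_j)_+\big)\Big\}\tag{8}$$

bits. We use this definition for real $k_j\ge0$ as well. The minimum is attained at $v$ or at some $\min(a_j,v)$. Thus $E$ is continuous and piecewise affine, with finitely many pieces. It lies in $[0,S]$ and increases with $v$ at a rate between $0$ and $2$. Call run $j$ *visible* if $a_j<v$. The visible runs are the most recent ones, and the others do not affect $E$.

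**Lemma 3.1.** *Fix the signs and lengths of $m\ge0$ runs. Suppose that $|x_0|\le4^{-k_0}$ for some $k_0\ge0$, and that $v\le S+k_0+mH$. Then the possible values of $x_m$ are covered by at most $3\cdot4^m2^{E(k,v)}$ intervals of length $4^{-v}$.*

*Proof.* Take a minimizing $p$ and fix the first $\min(k_j,\lfloor(p-a_j)_+\rfloor)$ digits of each run. The sum $b_j$ can then vary by at most $3\cdot4^{a_j-p}$. By (6) and (7), the other digits and $x_0$ move $x_m$ by at most $(3m+2)2^m4^{-p}$. Such a range is covered by $3\cdot4^m4^{v-p}$ intervals. Multiply by the number of choices of the fixed digits. □

The Fibonacci numbers enter through the identity

$$\Phi(z)=z_++(z-1)_++\Phi(z-1)+\Phi(z-2)\qquad(z\in\mathbb R),\tag{9}$$

which follows by comparing the coefficients of $(z-i)_+$.

**Lemma 3.2.** *Suppose that all $m\ge1$ runs are visible. Put $t=v-a_1$, $W=S-E(k,v)$ and $z_j=(t+W)/H+j-1$. Then*

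$$E(k,v)\le H\Phi(z_m).$$

*If equality holds, then $W=0$, $t\le H$, and $S_j=H\Phi(z_j)$ for every $j$.*

*Proof.* Put $y_0=0$ and $y_j=v-a_j=t+S_{j-1}+(j-1)H$ for $j\ge1$. Take $p=v-y_{j-1}$ in (8). The runs before $j$ contribute nothing. Run $j$ contributes at most $y_j-y_{j-1}$, and the later runs at most $S-S_j$. Therefore

$$S_j-W\le y_j+y_{j-1}\qquad(1\le j\le m).\tag{10}$$

We show by induction that $S_j-W\le H\Phi(z_j)$. This is clear for $j=0$, since $W\ge0$. The earlier cases give

$$y_j\le H\big(z_j+\Phi(z_j-1)\big),\qquad y_{j-1}\le H\big((z_j-1)_++\Phi(z_j-2)\big),$$

where the second bound is trivial for $j=1$. Now (9) and (10) complete the step. The case $j=m$ is the stated bound.

Equality at step $j$ forces equality in the bound for $y_j$, and so at step $j-1$. Equality at step $m$ thus descends to $-W=H\Phi(z_0)$. This means $W=0$ and $z_0\le0$, so $t\le H$. □

## 4 The most costly run lengths

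### 4.1 A unique optimum

Fix $A>1/2$ and put

$$z=\Phi^{-1}(2A),\qquad N=2AH,\qquad F=5N+4zH.$$

Then $2^N=\eta^{-A}$ and $2^{-F}=\eta^{\Psi(A)}$. Let $m_*=\lceil z\rceil\ge2$ and $\tau=z-m_*+1\in(0,1]$. Define $m_*$ real lengths $k_j^*$ and a precision by

$$S_j^*=H\Phi(\tau+j-1),\qquad v^*=N+zH=(F-N)/4.$$

The total length is $N$, and $v^*-a_1^*=\tau H$. By (9), $S_j^*=y_j^*+y_{j-1}^*$ in the notation of Lemma 3.2. Set $a_0^*=a_{-1}^*=v^*$. Taking differences gives

$$a_j^*+k_j^*=a_{j-2}^*,\qquad k_1^*=\tau H,\qquad k_2^*=(2\tau+1)H.\tag{11}$$

Thus the positions $(a_j^*,a_{j-1}^*]$ carry exactly the runs $j$ and $j+1$ when $j<m_*$. For $j=m_*$ they carry only the last run.

Fix an integer $M\ge2\Psi(A)$, so that $MH\ge F$ and $M\ge m_*$. Extend $k^*$ to $M$ coordinates by giving the older runs length zero. Write $|k|$ for the $\ell^1$ norm. Histories whose last $M$ runs have lengths $k$ have probability at most $2^{-|k|}$. Precision $(F-|k|)/4$ therefore makes their squared error at most $2^{-F}$. The next result bounds the memory that this requires.

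**Proposition 4.1.** *There is $c=c(A)\in(0,1/3]$ such that, for all real $k\ge0$ with $M$ coordinates and $|k|\le2F$,*

$$E\big(k,(F-|k|)/4\big)\le N-c\,|k-k^*|.$$

*Proof.* Write $v=(F-|k|)/4$ and $E=E(k,v)$. If no run is visible, then $E=0<N$. Otherwise apply Lemma 3.2 to the $m$ visible runs, with total length $S$. Since $v=t+S+(m-1)H$ and $S=E+W$,

$$F=(|k|-S)+W+5E+4Hz_m\ge5E+4H\Phi^{-1}(E/H).$$

The right side is strictly increasing in $E$ and equals $F$ at $E=N$. Hence $E\le N$.

If $E=N$, then $|k|=S$, $W=0$ and $z_m=z$. Equality then holds in Lemma 3.2, so $0<t\le H$. This forces $m=m_*$ and $k=k^*$.

The function $N-E$ is thus nonnegative on the given polytope and positive away from $k^*$. Divide the polytope into finitely many polytopes on which it is affine. For some $c>0$ the claimed inequality holds at all their vertices. Convexity of the norm extends it to all points. After division by $H$, none of these objects depends on $\eta$. □

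### 4.2 Two runs do not quite fill their positions

Two overlapping runs attain the dimension allowed by (8), but they occupy a vanishing fraction of the available cells. We use a theorem of Lagarias and Wang [14]. If the attractor of four maps $x\mapsto(x+d)/4$ has positive length, then the differences of the digits $d$ are rational multiples of one number. See also Kenyon [15]. The digits $\pm1\pm s$ show that $\mathcal C+s\mathcal C$ has length zero for every irrational $s$.

**Lemma 4.2.** *Let $Z_\kappa=\{c-\kappa/(2\sigma+b):b,c\in\mathcal C\}$, where $\sigma=\pm1$. The length of the $\delta$-neighborhood of $Z_\kappa$ tends to zero with $\delta$, uniformly for $\kappa$ in a compact subset of $(0,\infty)$.*

*Proof.* Fix $\kappa$ and put $f(b)=-\kappa/(2\sigma+b)$. Let $\mathcal C[b,\ell]$ be the set of points of $\mathcal C$ with the same first $\ell$ digits as $b$. Let $\ell\mapsto\theta_\ell(b)$ give the length of $\mathcal C+4^\ell f(\mathcal C[b,\ell])$.

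This set lies within $O(4^{-\ell})$ of a translate of the compact set $\mathcal C+f'(b)\mathcal C$. Thus $\theta_\ell$ is uniformly bounded, and $\theta_\ell(b)\to0$ whenever $f'(b)$ is irrational. Since $f'$ is strictly monotone, this excludes only countably many $b$.

Splitting both copies of $\mathcal C$ into $2^\ell$ pieces bounds the length of $Z_\kappa$ by the mean of $\theta_\ell(b)$ over fair digits. Dominated convergence shows that $Z_\kappa$ has length zero. It is compact, so the lengths of its neighborhoods tend to zero. Finally, $Z_{\kappa'}$ lies within $|\kappa-\kappa'|$ of $Z_\kappa$. A finite cover of the parameter set gives uniformity. □

## Conclusion

For the source (1), making the resets invertible does not end the advantage of reverse prediction at any polynomial budget. The advantage gains a factor $\eta^{-2}$ each time another run is needed, and the required run lengths grow at the golden ratio. By the budget $\exp(\eta^{-1/3})$ it exceeds every power of $1/\eta$.

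Can the exceptional set in Theorem 1.2 be removed? How fast does $d_L^{\leftarrow}/\eta^{\Psi(A)}$ tend to zero? Lemma 4.2 gives no rate. We also do not determine whether, at fixed $\eta$, the ratio of the two losses stays bounded as $L\to\infty$.

## A Proofs of the loss bounds

By (2) and (3), it is enough to estimate $D_L$. Appendix A.1 proves Theorem 1.1, and Appendix A.2 proves Theorem 1.2.

### A.1 Polynomial budgets

For $A\le1/2$ the assertion follows from $d_L^{\leftarrow}\asymp L^{-9}$ [1, Theorem 5.3]. Take $A>1/2$ and use the notation of Section 4.1. Constants may depend on $A$.

#### A.1.1 The upper bound

*Allocating the centres.* Fix $R>0$. Classify histories by the signs and lengths $k$ of their last $M$ runs. Those with $|k|>2F$ have total probability $O(F^M2^{-2F})=o(2^{-F})$. Give them one centre.

For every other class, put $\Delta=|k-k^*|\le3F$ and use the precision

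$$v_k=(F-|k|+c\Delta)/4+R.$$

For small $\eta$ we have $v_k\le F\le MH$, so Lemma 3.1 applies with $k_0=0$. By Proposition 4.1, the class is covered by $O(4^R2^{N-c\Delta/2})$ intervals of length $4^{-v_k}$. With a centre in each interval, its squared error is at most $2^{-F-c\Delta-4R}$.

The sum of $2^{-c\Delta/2}$ over integer vectors is bounded. The total error is therefore at most $(C2^{-4R}+o(1))2^{-F}$, with $C$ independent of $R$. We show that $o(2^N)$ centres suffice for each fixed $R$. They then fit within the budget, and letting $R\to\infty$ gives $D_L=o(2^{-F})$.

The classes with $\Delta>B$ use an arbitrarily small multiple of $2^N$ centres when $B$ is large. There are boundedly many other classes. It remains to cover each of them with $o(2^N)$ intervals of length $O(4^{-v^*})$, for fixed $B$ and $R$.

*The classes near the optimum.* Keep only the last $m=m_*$ runs and number them from $1$. Their lengths are $k_j=k_j^*+O(1)$, and $x_0$ is arbitrary. Fix the digits of runs $3,\ldots,m$. These runs contract $x_2$ by $O(4^{k_2-a_2})$, and $v^*=a_2+k_2+O(1)$ by (11). By (5), it suffices to cover the values of $b_2+1/u_2$ by $o(2^{k_1+k_2})$ intervals of length $O(4^{-k_2})$.

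Put $n=k_1$. Fix the first $k_2-n$ digits of $b_2$, and write the sum of the rest as $4^{n-k_2}c'$ with $c'\in\mathcal C_n$. From (5),

$$1/u_2=2\sigma_2-4\eta x_1+O(\eta^2x_1^2),\qquad x_1=\frac{4^{-n}}{2\sigma_1+b_1}+O(\eta4^{-n}).$$

After a translation and multiplication by $4^{k_2-n}$, the values to be covered are

$$c'-\frac{\kappa}{2\sigma_1+b_1}+O(\eta),\qquad\kappa=4^{k_2-2n+1}\eta.$$

By (11), $\kappa\asymp1$ and $n\to\infty$. Also $\eta=O(4^{-n})$, because $\tau\le1$. The values therefore lie within $O(4^{-n})$ of $Z_\kappa$. Lemma 4.2 covers them by $o(4^n)$ intervals of length $4^{-n}$. There were $2^{k_2-n}$ choices of the fixed digits, which gives $o(2^{k_1+k_2})$ intervals in all.

#### A.1.2 The lower bound

We use Rapaport's theorem [6, Corollary 3]. If a finite system of contracting similarities of the line has algebraic ratios and no exact overlaps, its attractor has Hausdorff dimension equal to the smaller of one and the similarity dimension. When $s/s'$ is irrational, the four maps $x\mapsto(x\pm s\pm s')/4$ have no exact overlaps, because finite digit sums are rational and determine their digits. Thus $s\mathcal C+s'\mathcal C$ has dimension one.

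Fix $A'>A$ and $\delta>0$ with $(1-\delta)A'>A$. In this subsection $N,F,m=m_*,k^*,v^*$ refer to $A'$, while $L=\lfloor\eta^{-A}\rfloor$. Write $h=\lfloor H\rfloor$ and $\eta=\kappa4^{-h}$. It suffices to treat sequences $\eta\downarrow0$ along which $\kappa\to\kappa_0\in[1/4,1]$.

*Choosing the slopes.* Use positive resets and lengths $k_j=\lfloor k_j^*\rfloor$. Put $\bar a_j=k_j+\cdots+k_m+(m-j)h=a_j^*+O(1)$. By (7), uniformly in $x_0$ and $b\in[-1/3,1/3]^m$,

$$-4^{\bar a_j}\frac{\partial x_m}{\partial b_j}=\gamma_j(b)+o(1),\qquad\gamma_j(b)=\frac{\kappa_0^{m-j}}4\prod_{i=j}^m(1+b_i/2)^{-2}.$$

The ratio $\gamma_j/\gamma_{j+1}$ equals $\kappa_0(1+b_j/2)^{-2}$. Choose $b^\circ\in\mathcal C^m$ so that all these ratios are irrational. Put $s_j=\gamma_j(b^\circ)$ and $B=3+\sum_j(s_j+1)$.

Lower box dimension is at least Hausdorff dimension, and truncation to $\ell$ digits moves a sum by $O(4^{-\ell})$. For a large fixed $\ell$ we can therefore choose the following sets.

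- For $j<m$, a set $\mathcal B_j\subset\mathcal C_\ell^2$ of at least $4^{(1-\delta)\ell}$ pairs $(c,c')$ whose sums $s_jc+s_{j+1}c'$ are $B4^{-\ell}$ apart.
- A set $\mathcal B_m\subset\mathcal C_\ell$ of at least $2^{(1-\delta)\ell}$ points $c$ whose multiples $s_mc$ are $B4^{-\ell}$ apart.

Require each $b_j$ to share a fixed number of initial digits with $b_j^\circ$. Take enough digits that, for small $\eta$, the normalized derivatives are within $4^{-\ell}$ of $s_j$ on the box spanned by the allowed sums.

*Concatenating the blocks.* Give digit $i$ of run $j$ the integer position $\bar a_j+i$. Divide the positions into blocks $(n\ell,(n+1)\ell]$. By (11), all but boundedly many blocks in $(a_j^*,a_{j-1}^*]$ consist of unrestricted digits of runs $j$ and $j+1$, or of run $m$ alone when $j=m$. On each such block choose the digits from $\mathcal B_j$. Fix the remaining $O(1)$ digits. This gives $\gg2^{(1-\delta)N}$ words.

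Suppose two of them first differ in the block $(n\ell,(n+1)\ell]$. Apply the mean value theorem to $x_m$ and multiply by $4^{n\ell}$. With the slopes $s_j$, this block contributes at least $B4^{-\ell}$ in absolute value. Replacing them by the true slopes changes its contribution by at most $2\cdot4^{-\ell}$. All later positions contribute at most $\sum_j(s_j+1)4^{-\ell}$. The two posteriors are therefore at least $4^{-(n+1)\ell}\ge4^{-v^*}$ apart, for every $x_0$.

Each word has conditional probability $\gg4^{-N}$. There are more than $2L$ words for small $\eta$. Now (4) gives

$$D_L\gg2^{(1-\delta)N-2N-4v^*}=2^{-F-\delta N}=\eta^{\Psi(A')+\delta A'}.$$

Let $\eta\downarrow0$, then $\delta\downarrow0$, then $A'\downarrow A$. Together with the upper bound, this proves Theorem 1.1. □

### A.2 Budgets beyond every power

Fix $0<\alpha\le1/3$. Put $N=\log_2L\asymp\eta^{-\alpha}$ and

$$\Theta=(2\alpha-3\alpha^2)\lambda^2/\log\varphi.$$

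We must compare $\log(L^5D_L)$ with $-\Theta$. Constants may depend on $\alpha$.

#### A.2.1 The upper bound for every small parameter

*A stopping rule.* Examine the types of the symbols from the present toward the past. A finite pattern consists of $m$ complete runs, preceded by $k_0\ge0$ continuations. Before the complete runs, $|x_0|\le4^{-k_0}$. Put

$$v=S+k_0+mH,\qquad E=E(k,v),\qquad w=S+k_0-E\ge0,$$

$$\Gamma=S+k_0+4v+E=6E+5w+4mH.$$

One more continuation increases $\Gamma$ by between $5$ and $7$. One more reset completes a run that is invisible at the old precision and increases $v$ by $H$. It therefore increases $\Gamma$ by between $4H$ and $6H$.

Take $G\in[6N,7N]$ and stop as soon as $\Gamma\ge G$. The stopped patterns partition the histories. Each has at most $G$ symbols and satisfies $G\le\Gamma\le G+6H$.

By Lemma 3.1, a stopped pattern can be given at most $3\cdot8^m2^E$ centres, counting all reset signs. Its squared error is then at most $2^{-S-k_0-4v}\le2^{E-G}$. Since $2^E\le2^{G/6+H}\eta^{m/3}2^{-5w/6}$, we obtain

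$$\text{at most }2^{G/6}Z\text{ centres and error at most }2^{-5G/6}Z,\qquad Z=3\cdot2^H\sum_{\text{stopped}}(8\eta^{1/3})^m2^{-5w/6}.\tag{12}$$

*Counting the stopped patterns.* No stopped pattern extends another. A stopped pattern is thus determined by its complete runs, and so by the integers $S_1+1<\cdots<S_m+m\le G$. There are at most $G^m/m!$ of them with $m$ runs. Put $\Lambda=8\eta^{1/3}G$, which is bounded because $\alpha\le1/3$. The patterns with $w>\lambda^3$ or $m>\lambda^3$ contribute at most

$$e^\Lambda2^{-5\lambda^3/6}+\sum_{m>\lambda^3}\Lambda^m/m!\le e^{-\lambda^3/2}$$

to the sum in (12), for small $\eta$.

Every other pattern has $E\ge G/7$. All its runs are visible, with $t=k_0+H$ and $t+W=w+H$. With $S_0=S_{-1}=0$, inequality (10) gives

$$S_j\le S_{j-1}+S_{j-2}+O(j\lambda^3).$$

Since $\sum_jj\varphi^{-j}$ converges, $S_j\le B\varphi^j$ with $B=C\lambda^3$. As $S_m\ge G/7$, the number of runs is at least

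$$m_0=\lfloor\log_\varphi(G/(7B))\rfloor=\alpha\lambda/\log\varphi+O(\log\lambda).$$

There are at most $\prod_{j\le m_0}2B\varphi^j$ choices for $S_1,\ldots,S_{m_0}$, and at most $G^{m-m_0}/(m-m_0)!$ for the rest. Summing over $m$, these patterns contribute at most

$$e^\Lambda(16B\eta^{1/3})^{m_0}\varphi^{m_0(m_0+1)/2}.$$

Its logarithm is $(-\alpha/3+\alpha^2/2)\lambda^2/\log\varphi+O(\lambda\log\lambda)$. Hence $Z\le e^{-\Theta'/6}$ uniformly in $G$, where $\Theta'=\Theta-C'\lambda\log\lambda$ for a large constant $C'$.

Choose $G=6N+\Theta'/\log2$. Then (12) uses at most $L$ centres and gives $D_L\le L^{-5}e^{-\Theta'}$.

#### A.2.2 The lower bound outside a small set

The blocks of Appendix A.1.2 discard a fixed fraction of the digits, which is now too costly. We keep all the digits, let the run lengths vary, and average over the reset error.

*A family of run lengths.* Write $\eta=\kappa4^{-h}$ with $h$ a large integer and $\kappa\in[1/4,1]$. Put $T_0=h\log h$, and let $\psi=\varphi-O(1/h)$ be the positive root of

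$$(1+8/h)\psi^2=\psi+1.$$

Fix an integer $S$ with $h^3\le S\le4^h$. Choose $m$ and $T\in[T_0,3T_0]$ so that the numbers $K_j=T\psi^j$ satisfy $(1+1/h)\sum_{j=1}^mK_j=S$. This is possible because consecutive geometric sums have ratio below $3$. Then

$$m=\log_\varphi S+O(\log h)=O(h).$$

Let $\mathcal K$ be the set of integer vectors with $K_j\le k_j\le(1+3/h)K_j$ and total $S$. Any choice of $k_j\in[K_j,(1+1/h)K_j]$ for $j<m$ extends to such a vector, since $\sum_{j<m}K_j\le2K_m$. Thus

$$\log|\mathcal K|\ge\sum_{j=1}^{m-1}j\log\psi=\frac{(\log S)^2}{2\log\varphi}-O(T_0).\tag{13}$$

Each $k_j$ has at most $1+3K_j/h\le2^{5K_j/h}$ possible values.

Define $K_i=T\psi^i$ for all integers $i$, so that $(1+8/h)K_i=K_{i-1}+K_{i-2}$. Summing over $i\le j$ gives $K_j+(8/h)\sum_{i\le j}K_i=\sum_{i\le j-2}K_i$. For any $k,k'\in\mathcal K$ and $j\ge3$ it follows that

$$k_j\le K_{j-1}+K_{j-2},\qquad k_j+\frac5h\sum_{i<j}K_i\le S'_{j-2}+3T.\tag{14}$$

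Let $\Omega$ be the set of words made of $m$ runs with positive resets and lengths in $\mathcal K$. Then $|\Omega|=2^S|\mathcal K|$. Start all words from $x_0=0$. Say that two distinct words *collide* at $\kappa$ if

$$|x_m-x_m'|\le\rho:=2^{m+2}4^{-hm-S}.$$

We claim that, for each $\omega\in\Omega$ and with an absolute constant in the exponent,

$$\sum_{\omega'\ne\omega}\operatorname{Leb}\{\kappa\in[1/4,1]:\omega,\omega'\text{ collide}\}\le2^{O(T)}.\tag{15}$$

*The parameters at which one pair collides.* Let $j$ be the last run in which the words differ. Then $S_j=S_j'$. Only $2^{O(T)}$ words $\omega'$ have $j\le3$, so assume $j\ge4$.

Each later run $i$ has derivative at least $4^{-h-k_i}/8$. Since $m=O(h)$, a collision implies $|x_j-x_j'|\le2^T4^{-S_j}$. If $k_j\ne k_j'$, then (6) gives $|x_j-x_j'|\ge4^{-k_j}/5$. This contradicts $S_{j-1}\ge T$. Hence $k_j=k_j'$ and $S_{j-1}=S'_{j-1}$. Taking reciprocals in (5), a collision implies

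$$|J(\kappa)|\le7\cdot2^T4^{-S_{j-1}},\qquad J=b_j-b_j'+1/u_j-1/u_j'.\tag{16}$$

Let $p\le k_j$ be the first digit at which the two runs differ. Put

$$\beta=b_j-b_j',\qquad\zeta=4^{1-h}\left(\frac{4^{-k_{j-1}}}{2+b_{j-1}}-\frac{4^{-k'_{j-1}}}{2+b'_{j-1}}\right).$$

Neither number depends on $\kappa$, and $|\beta|\asymp4^{-p}$. We have $1/u_{j-1}=2+O(4^{-h-k_{j-2}})$, and similarly for $\omega'$. The first inequality in (14) therefore gives

$$x_{j-1}-x'_{j-1}=4^{h-1}\zeta+O(4^{-h}|\beta|).$$

Also $1/u_j-1/u_j'=-4\eta(1+O(4^{-h}))(x_{j-1}-x'_{j-1})$. Consequently

$$J(\kappa)=\beta-\kappa\zeta+O\big(4^{-h}(|\beta|+|\zeta|)\big).\tag{17}$$

These estimates hold for complex $|\kappa|\le2$, since (5) still gives $|x_i|\le4^{-k_i}$ there. By Cauchy's estimate, $J'=-\zeta$ on $[1/4,1]$ up to an error of the same order.

Because $j\ge4$, (14) gives $S_{j-1}\ge p+T$. The bound in (16) is thus $O(2^{-T}|\beta|)$. If the pair collides at any $\kappa$, then (17) forces $|\zeta|\asymp|\beta|\asymp4^{-p}$. In that case $J$ is monotone with $|J'|\gg4^{-p}$. The set of parameters at which the pair collides has measure

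$$O\big(2^T4^{p-S_{j-1}}\big).\tag{18}$$

*The number of possible partners.* Fix $\omega$, $j$, $p$ and the lengths $k'_1,\ldots,k'_{j-1}$. There are $2^{k_j-p}$ choices of $b_j'$. Put $r=p-h-k'_{j-1}$. The condition $|\zeta|\ll4^{-p}$ confines $b'_{j-1}$ to an interval of length $O(4^{-r})$.

By (14), $r\le k'_{j-1}$. The interval therefore contains $O(2^{k'_{j-1}-r})$ digit sums, a bound that is trivial if $r<0$. The digits of the first $j-1$ runs of $\omega'$ have $O(2^{S_{j-1}-r})$ choices. Multiplying these counts by (18) gives

$$O\big(2^{T+h}\,2^{k_j-S'_{j-2}}\big).$$

There are at most $2^{(5/h)\sum_{i<j}K_i}$ choices of the lengths. The second inequality in (14) bounds the sum over them by $2^{O(T)}$. Finally, there are at most $S\le4^h$ pairs $(j,p)$. This proves (15).

*The exceptional set and the loss.* Apply Markov's inequality to the sum of (15) over $\omega$. Outside a set of $\kappa$ of measure $2^{-2T_0}$, the collision graph on $\Omega$ has average degree at most $2^{O(T_0)}$. Discard these sets for all the integers $S$. Their union has measure at most $2^{-T_0}$.

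Let $\mathcal E$ consist of the corresponding values $\eta=\kappa4^{-h}$, over all large $h$. It does not depend on $\alpha$. Since $T_0/h\to\infty$, it has the measure bound in Theorem 1.2.

Take a small $\eta\notin\mathcal E$. By Turán's theorem, $\Omega$ contains at least $|\Omega|2^{-O(T_0)}$ words with no collisions. Put $Q=\alpha^2\lambda^2/(2\log\varphi)$ and choose

$$S=\lceil N-Q/\log2+CT_0\rceil.$$

Then $h^3\le S\le4^h$ and $\log S=\alpha\lambda+O(1)$. By (13), a large constant $C$ gives at least $2L$ words with no collisions.

By (7), changing $x_0$ from zero to any posterior moves each output by at most $\rho/4$. The outputs therefore remain $\rho/2$ apart. Each word has $S+m$ symbols and conditional probability at least $5^{-m}4^{-S}$. Now (4) gives

$$D_L\ge L\,5^{-m}4^{-S}\rho^2/16\ge L\,2^{-6S}\eta^{2m}5^{-m}.$$

Since $m=\alpha\lambda/\log\varphi+O(\log\lambda)$ and $T_0=O(\lambda\log\lambda)$,

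$$\log(L^5D_L)\ge6Q-2m\lambda-O(T_0)=-\Theta-O(\lambda\log\lambda).$$

With Appendix A.2.1, (2) and (3), this proves Theorem 1.2. □
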